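# THE COMPLEXITY OF CONDITIONS FOR A MINIMUM

Claude

*Autonomous unpublished manuscript*

## Introduction

This paper determines how complicated a necessary and sufficient condition for a constrained minimum can be. We let the functional and the constraint be polynomials in the unknown and in a parameter $a\in\mathbb R^m$. We then ask which sets occur as the *minimum set*, the set of $a$ for which the origin furnishes a relative minimum.

Goldstine [11] sought conditions for a minimum in a Banach space that require neither normality nor a closed range for the differential of the constraint. Much sharper conditions at abnormal points have been found since [6, 8], but they leave some points undecided. In finite dimensions the gap can in principle be closed: by Tarski's theorem the minimum set is semialgebraic, and only the cost of deciding membership is at issue [2, 19]. For function spaces, the nearest negative results known to us are the undecidability of existence problems for algebraic differential equations [1, 9, 14] and examples of optimal cost functions that are not subanalytic [16]. These leave room for a criterion made of countably many tests, say one of each order.

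We show that no such criterion exists in general, and we identify the minimum sets.

1. In the calculus of variations, with fixed ends, several unknown functions and one polynomial isoperimetric condition, the minimum sets are **exactly the coanalytic sets**. In particular they need not be Borel.
2. Without the side condition they are **exactly the $F_\sigma$ sets**. For integrands with integer coefficients, deciding whether the zero arc is a minimum is $\Sigma^0_2$-complete in this case and $\Pi^1_1$-complete in the first.
3. For an operator equation between separable Hilbert spaces with prescribed differential $f$, all minimum sets are Borel if and only if $f$ is onto, or has closed range and finite-dimensional kernel. For every other $f$, all coanalytic sets occur. If the range is not closed, they occur even under the hypotheses of the sufficiency theorem of [11], which is therefore false as stated.

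Sections 1 and 2 contain the definitions and upper bounds, and Section 3 two normal forms for sets. Section 4 proves the third result and determines the separable Banach spaces in which all minimum sets are Borel. Sections 5 and 6 prove the first two. The integrands constructed there are degenerate and involve many unknown functions. We make no claim about a single unknown function or about integrands satisfying the strengthened Legendre condition.

Three devices are borrowed. Singling out the integers by an oscillation, so as to impose a Diophantine equation, is familiar from the undecidability results cited above. The use of infinite chains to reach the class $\Sigma^1_1$ is standard; compare Harel [13]. That quadratic equations in Banach spaces can have very general solution sets goes back to Douady [10].

## 1. Formulation of the problem

Let $R$ and $S$ be real separable Banach spaces. A *family* is a pair of continuous polynomial mappings
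$$G:\mathbb R^m\times R\to\mathbb R,\qquad F:\mathbb R^m\times R\to S,\qquad G(a,0)=0,\quad F(a,0)=0.$$
A point $r$ is *admissible* for $a$ if $F(a,r)=0$. The *minimum set* consists of those $a$ for which $G(a,r)\ge0$ at all admissible points in some neighborhood of the origin. We write $f_a=d_rF(a,0)$ and call the family *normal* if every $f_a$ is onto. The definition in [11] also includes the first-order condition, which then holds automatically at a minimum.

In the classical problems, $R$ is the space of $C^1$ arcs $y:[-1,1]\to\mathbb R^n$ with $y(\pm1)=0$, and
$$G(a,y)=\int_{-1}^1L(a,t,y,y')\,dt,\qquad F(a,y)=\int_{-1}^1\Phi(a,t,y,y')\,dt.$$
Here $L$ and $\Phi$ are real polynomials vanishing for $y=y'=0$. We call such a family *isoperimetric*, and *free* if $F$ is absent. A free family is normal, with $S=\{0\}$. Our definition refers to weak minima, but the examples will work equally for strong minima among absolutely continuous arcs.

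We use the following notions from [15] and [18, Chapters 3 and 4]. Let $\mathbb N=\{1,2,\dots\}$. A subset of $\mathbb R^m$ is *analytic* if it is the projection of a closed subset of $\mathbb R^m\times\mathbb N^{\mathbb N}$, and *coanalytic* if its complement is analytic. Borel sets are analytic, and so are their projections along complete separable metric spaces.

A countable system of open sets is *effective* if one algorithm lists, for each member, basic open sets whose union is that member. In $\mathbb R^m$ the basic sets are the rational balls. A set is $\Sigma^0_2$ if its complement is the intersection of an effective system. The classes $\Sigma^1_1$ and $\Pi^1_1$ are defined like the analytic and coanalytic sets, with the complement of the closed set required to be effectively open. We need three known facts.

**(A)** Some $\Pi^1_1$ subset of $\mathbb R$ is not analytic.

**(B)** Every $F_\sigma$ subset of $\mathbb R^m$ has the form $\{a:(a,b)\in A^*\}$, where $b$ is real and $A^*\subset\mathbb R^{m+1}$ is $\Sigma^0_2$. The same holds for coanalytic sets, with $A^*$ in $\Pi^1_1$.

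**(C)** Every recursively enumerable subset of $\mathbb Z^l$ has the form $\{z: D(z,x)=0\text{ for some integer vector }x\}$, where $D$ is a polynomial with integer coefficients. This is the theorem of Davis, Putnam, Robinson and Matiyasevich [17].

## 2. Upper bounds

**Lemma 2.1.** *Every minimum set is coanalytic. For integrands with integer coefficients, the minimum set of an isoperimetric family is $\Pi^1_1$ and that of a free family is $\Sigma^0_2$, uniformly in the integrands.*

The complement of the minimum set is
$$\bigcap_j\ \{a:\text{ for some }r,\ \ |r|<1/j,\ \ F(a,r)=0,\ \ G(a,r)<0\}.\tag{2.1}$$
This is a countable intersection of analytic sets, hence analytic. In the classical problems, the arcs whose components are rational polynomials are dense. They make $R$ a recursively presented space on which $F$ and $G$ are computable, so (2.1) is $\Sigma^1_1$. For a free family, $r$ may be restricted to these arcs. Each of them gives a rational polynomial $G(\cdot,r)$, so the sets in (2.1) form an effective system of open sets.

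**Lemma 2.2.** *The minimum set of a normal family is an $F_\sigma$.*

Surjective operators form an open set. Each $a_0$ therefore has an open neighborhood $O$ such that, for some $\delta>0$, the operator $d_rF(a,r)$ is onto whenever $a\in O$ and $|r|<\delta$. By Graves's theorem [12], a $C^1$ mapping with surjective differentials is open. Apply this to $(a,r)\mapsto(a,F(a,r))$. It follows that the sets in (2.1) with $1/j<\delta$ meet $O$ in open sets. Thus the minimum set meets $O$ in an $F_\sigma$, and countably many such $O$ cover $\mathbb R^m$.

**Lemma 2.3.** *Let $R$ and $S$ be Hilbert spaces, and let every $f_a$ equal one operator $f$ with closed range and finite-dimensional kernel $K$. Then the minimum set is subanalytic, and hence Borel.*

Let $\Pi$ be the orthogonal projection onto $f(R)$. Near $(a_0,0)$, the equation $\Pi F(a,k+x)=0$, with $k\in K$ and $x\in K^\perp$, has a unique real-analytic solution $x(a,k)$, and $x(a,0)=0$. Put $h=|F(a,k+x(a,k))|^2$ and $g=G(a,k+x(a,k))$. Near $a_0$, the minimum set is defined by the statement that, for some small $\delta>0$, the relations $|k|<\delta$ and $h=0$ imply $g\ge0$. All variables here range over bounded finite-dimensional sets. Projections of bounded subanalytic sets are subanalytic, and by Gabrielov's theorem so are complements [7]. This proves the lemma.

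## 3. Chains of open sets

We leave the minimum problem for a moment, in order to put sets into forms that equations can express. Given open sets $U(n,n')\subset\mathbb R^m$, where $n,n'\in\mathbb N$, a *chain for $a$* is an infinite sequence $n_1,n_2,\dots$ with $a\in U(n_j,n_{j+1})$ for every $j$.

**Lemma 3.1.** *For each analytic set $B\subset\mathbb R^m$ there are open sets $U(n,n')$ such that $a\in B$ if and only if $a$ has a chain. If $B$ is $\Sigma^1_1$, the system can be taken effective.*

Let $B$ be the projection of the closed set $C$. The complement of $C$ is a countable union of sets
$$\{(a,\beta): |a-q_i|<\rho_i,\ \beta\text{ begins with }s_i\},$$
where $q_i$ and $\rho_i$ are rational and $s_i$ is a finite sequence. In the $\Sigma^1_1$ case this list is computable.

Identify $\mathbb N$ computably with the set of finite sequences. For $n$ of length $k$, let $V(n)$ consist of the points $a$ such that $|a-q_i|>\rho_i-1/(k+1)$ whenever $i\le k$ and $n$ begins with $s_i$. If $(a,\beta)\in C$, then $a\in V(n)$ for every initial segment $n$ of $\beta$. Conversely, if this holds for infinitely many initial segments, then $(a,\beta)\in C$. We may therefore take $U(n,n')=V(n)$ when $n'$ properly extends $n$, and $U(n,n')=\emptyset$ otherwise.

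**Lemma 3.2.** *Let $U(n)$, $n\in\mathbb N^k$, be an effective system of open subsets of $\mathbb R^m$. There is a polynomial $W(a,\nu_1,\dots,\nu_N)$ with integer coefficients, $N\ge k$, with the following properties.*

(i) *If $a\in U(n)$, then $W(a,\nu)\le0$ for some $\nu\in\mathbb N^N$ beginning with $n$.*

(ii) *If $\nu\in\mathbb Z^N$ and $W(a,\nu)<1$, then $n=(\nu_1,\dots,\nu_k)$ lies in $\mathbb N^k$ and $a\in U(n)$.*

Consider the triples $(n,h,q)\in\mathbb N^k\times\mathbb N\times\mathbb Z^m$ for which the ball $\{a:|ha-q|^2<m+1\}$ lies in one of the balls listed for $U(n)$. They form a recursively enumerable set. Let $D(n,h,q,x)$ represent it as in (C), and put
$$W=(m+1)D^2+|ha-q|^2-m.$$
The variables $\nu_{k+1},\dots,\nu_N$ arise by writing $h$ and each component of $q$ and $x$ as a difference of two variables.

For (i), take $h$ large and let $q$ be a lattice point nearest to $ha$. The triple is then in our set, and $|ha-q|^2\le m/4$. For (ii), the inequality $W<1$ forces $D=0$ and $|ha-q|^2<m+1$.

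## 4. Operator equations

Let us say that $R$ has *property* (T) if it is reflexive and every continuous real polynomial on it is weakly sequentially continuous. Finite-dimensional spaces have this property, and so does Tsirelson's original space [4]. The spaces $\ell^p$, $L^p[0,1]$, $c_0$ and $C^k[0,1]$ do not.

**Lemma 4.1.** *If $R$ lacks property* (T), *it contains a basic sequence $(e_i)$, bounded and bounded away from zero, and carries a continuous homogeneous polynomial $p$ of some degree $d\ge1$, such that*
$$p\Big(\sum x_ie_i\Big)=\sum x_i^d\qquad\text{whenever }\sum|x_i|<\infty.\tag{4.1}$$

We use two selection principles [3, §1.5]. A bounded set that is bounded away from zero and not relatively weakly compact contains a basic sequence. A weakly null sequence that is bounded away from zero has a basic subsequence.

If $R$ is not reflexive, take a linear functional $p$ of norm one. The set $\{r:p(r)=1,\ |r|\le2\}$ contains a translate of a ball in the nonreflexive space $\ker p$. The first principle gives (4.1) with $d=1$.

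Otherwise, let $p_0$ be a polynomial of least degree $d$ that is not weakly sequentially continuous, and let $p_1$ be its part of degree $d$. There are a point $r$ and a weakly null sequence $(e_i)$ with $p_0(r+e_i)\not\to p_0(r)$. By the choice of $d$, we have $p_1(e_i)\not\to0$. After selecting, rescaling and possibly changing the sign of $p_1$, we may suppose that $(e_i)$ is basic and $p_1(e_i)=1$.

Consider a mixed monomial of $p_1(\sum x_ie_i)$ whose largest index is $i$. For fixed $e_1,\dots,e_{i-1}$, its coefficient is a homogeneous polynomial in $e_i$ of degree between $1$ and $d-1$. Such a polynomial tends to zero along our sequence. A further selection therefore makes the coefficients of all mixed monomials absolutely summable. Extend the coordinate functionals to $R$ with uniformly bounded norms, and subtract the mixed monomials from $p_1$. The result is $p$.

**Lemma 4.2.** *Let $R$ lack property* (T), *and let $B\subset\mathbb R^m$ be analytic. There are a continuous linear functional $\ell$ and continuous real polynomials $Q_1(a,r),Q_2(a,r),\dots$, homogeneous in $r$ and of bounded degree, such that the system $Q_i(a,r)=0$ has a solution with $\ell(r)\ne0$ exactly when $a\in B$.*

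*In a Hilbert space we may take $|\ell|=1$ and all $Q_i$ quadratic in $r$, and arrange that all solutions satisfy $|r|\le2|\ell(r)|$.*

Take $U(n,n')$ from Lemma 3.1. An *edge from $n$ to $n'$* is a quadruple $\eta=(n,n',q,\rho)$ such that the closed ball with rational center $q$ and rational radius $\rho\in(0,1]$ lies in $U(n,n')$.

Give distinct coordinates of the basic sequence the names $\ell,x_{j\eta},u_{j\eta},v_{j\eta}$, where $j\in\mathbb N$ and $\eta$ is an edge. Since $R$ is separable, countably many equations $\lambda(r)^2=0$, with $\lambda$ linear, confine $r$ to the closed span of the corresponding vectors. To these we add
$$\begin{gathered}
x_{j\eta}(x_{j\eta}-2^{-j}\ell)=0,\qquad x_{j\eta}x_{j\eta'}=0\quad(\eta\ne\eta'),\\
x_{j\eta}x_{j+1,\eta'}=0\quad\text{unless $\eta'$ starts where $\eta$ ends},\\
u_{j\eta}^2=(\rho^2-|a-q|^2)\,x_{j\eta}^2,\qquad u_{j\eta}^d+v_{j\eta}^d=x_{j\eta}^d,\\
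p(r)=\Big(1+2\sum_j2^{-jd}\Big)\ell^d.
\end{gathered}\tag{4.2}$$

Suppose there is a solution with $\ell\ne0$, and scale it so that $\ell=1$. For each $j$, at most one $x_{j\eta}$ is nonzero, and its value is $2^{-j}$. Also $|u_{j\eta}|\le|x_{j\eta}|$ and $|v_{j\eta}|\le2|x_{j\eta}|$. Hence (4.1) applies and gives $p(r)=1+2\sum x_{j\eta}^d$. The last equation now shows that every $j$ has an edge $\eta_j$ with $x_{j\eta_j}\ne0$. These edges are consecutive and their balls contain $a$. Thus $a$ has a chain.

Conversely, a chain provides such edges. Put $\ell=1$ and $x_{j\eta_j}=2^{-j}$, solve for $u_{j\eta_j}$ and $v_{j\eta_j}$ in $[0,2^{-j}]$, and let the other coordinates vanish. This solves (4.2).

In a Hilbert space, use an orthonormal sequence and $p(r)=|r|^2$. The last equation then reads $|r|^2=\frac53\ell^2$.

Below, $\kappa$ with subscripts denotes positive numbers so small that the series containing them converge in the norm of polynomials of bounded degree.

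**Theorem 4.1.** *If the separable Banach space $R$ has property* (T), *every family on $R$ has a Borel minimum set. If it does not, the minimum sets of families on $R$ with $S=\ell^2$ are exactly the coanalytic sets.*

Under (T), the set of $a$ having an admissible point with $|r|\le1/j$ and $G(a,r)\le-1/k$ is closed. To see this, pass to a weakly convergent sequence of such points, and use the weak sequential continuity of $G$ and of $\lambda F$ for $\lambda\in S^*$. Taking the union over $k$ and then the intersection over $j$ gives the complement of the minimum set.

If (T) fails, take $F=(\kappa_iQ_i)_i$ and $G=\ell$. Multiples of admissible points are admissible, so the minimum set is the complement of $B$. Lemma 2.1 gives the converse.

We next prescribe the differential.

**Theorem 4.2.** *Let $f:R\to S$ be a bounded operator between separable Hilbert spaces, and consider the families with $f_a=f$ for all $a$.*

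(a) *If $f$ has closed range and finite-dimensional kernel, their minimum sets are subanalytic.*

(b) *If $f$ is onto and has infinite-dimensional kernel, their minimum sets are exactly the $F_\sigma$ sets.*

(c) *In every other case, their minimum sets are exactly the coanalytic sets.*

*If the range of $f$ is not closed, every coanalytic set is obtained with $F$ of degree two in $r$ and with $G$ a quadratic form in $r$ alone that equals $|r|^2$ on $\ker f$.*

Part (a) and the upper bounds were proved in Section 2. Let $P_0$ be the orthogonal projection onto $K=\ker f$.

For (b), write the complement of the given set as the intersection of a decreasing sequence of open sets $U_j$. Write $U_j$ as a union of balls $|a-q_{jk}|<\rho_{jk}$ with $0\le\rho_{jk}\le1/(2j)$. Let $r_{jk}$ be the coordinates of $P_0r$ in an orthonormal basis of $K$, and put $F=fr$ and
$$G=\sum_{j,k}\kappa_{jk}\,r_{jk}^2\,\big[(r_{jk}-1/j)^2+|a-q_{jk}|^2-\rho_{jk}^2\big].$$
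If $a\in U_j$, then $G<0$ at $1/j$ times a suitable basis vector. On the other hand, a term of the sum can be negative only if $a\in U_j$ and $r_{jk}>1/(2j)$. So the origin is a minimum exactly when $a$ lies outside some $U_j$.

For (c), let $B$ be analytic. If the range is closed, then $K$ is infinite-dimensional and there is an $s\notin f(R)$. Apply Lemma 4.2 to $K$, and put
$$F=fr+\Big(\sum_i\kappa_iQ_i(a,P_0r)^2\Big)s,\qquad G=\ell(P_0r).$$
The admissible points are the solutions of the system in $K$, so the minimum set is the complement of $B$.

Now suppose the range is not closed. The spectrum of $(f^*f)^{1/2}$ then accumulates at zero. Choose disjoint intervals $I_k\subset(0,4^{-k})$ with nonzero spectral subspaces. By grouping these subspaces into disjoint infinite collections, we obtain mutually orthogonal, infinite-dimensional closed subspaces $R_j$ and $R_{ij}$ of $K^\perp$, for $i,j\in\mathbb N$. They reduce $f^*f$. Call their projections $P_j$ and $P_{ij}$. We can arrange that $|fP_j|\le4^{-j}$.

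Since $\langle fr,fr'\rangle=\langle f^*fr,r'\rangle$, the operator $f$ sends each of these subspaces and its orthogonal complement to orthogonal subspaces. On $R_{ij}$ it is one-to-one but not bounded below. Hence there is a unit vector
$$s_{ij}\in\overline{f(R_{ij})}\setminus f(R_{ij}).$$
Apply Lemma 4.2 to each $R_j$ and compose with $P_j$, obtaining $\ell_j$ and $Q_{ij}$. Put
$$F=fr-\sum_j2^j\ell_j(r)\,fP_jr+\sum_{i,j}\kappa_{ij}Q_{ij}(a,r)\,s_{ij},\qquad G=|P_0r|^2-\sum_j\ell_j(r)^2.$$
These are continuous polynomials, and $f_a=f$.

If $r$ is admissible, projection onto $\overline{f(R_{ij})}$ gives
$$fP_{ij}r+\kappa_{ij}Q_{ij}(a,r)s_{ij}=0.$$
By the choice of $s_{ij}$, every $Q_{ij}(a,r)$ vanishes. For $a\notin B$ it follows that all $\ell_j(r)$ vanish, and $G(r)\ge0$.

For $a\in B$, the $j$th system has a solution $r_j\in R_j$ with $\ell_j(r_j)=2^{-j}$ and $|r_j|\le2^{1-j}$. Then $F(a,r_j)=fr_j-fr_j=0$ and $G(r_j)=-4^{-j}$. So the origin is not a minimum, and the theorem is proved.

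Theorem 5.1 of [11] asserts a minimum whenever there is a continuous multiplier, with coefficient one for $G$, whose second variation is uniformly positive on $\ker f$. In the last construction the zero multiplier has this property for every $a$. The assertion thus fails for every operator between separable Hilbert spaces whose range is not closed. The underlying effect, that zeros may accumulate in directions outside the kernel, also appears in [5, Remark 2.2].

## 5. Abnormal arcs

The polynomials of Section 4 have infinitely many coefficients in which to store a set. We now obtain the same sets from a single integrand, which has only finitely many.

**Lemma 5.1.** *For each $\Sigma^1_1$ set $B\subset\mathbb R^m$ there is a finite system of equations $P_l(a,x,\dot x)=0$, polynomial with integer coefficients, for a vector function $x(\tau)$ on $0<\tau<\infty$, with the following properties.*

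(i) *If $a\in B$, there is a $C^1$ solution with $x$ and $\dot x$ bounded.*

(ii) *If a locally absolutely continuous function satisfies the system almost everywhere, then $a\in B$.*

Apply Lemma 3.2 to the sets $U(n,n')$ of Lemma 3.1. With $d\ge\deg W$, form the polynomial
$$W^*(a,u)=(u_1\cdots u_N)^{2d}\,W(a,u_1^{-2},\dots,u_N^{-2}).$$
The unknowns include $c,s,\sigma$ and $u_i,z_i,\zeta_i,v_i$ for $1\le i\le N$. We first impose
$$\dot c=-s,\qquad \dot s=c,\qquad c^2+s^2=1.\tag{5.1}$$
Where $2c+1>0$, we require
$$\begin{gathered}
\dot u_i=0,\qquad u_i^2\dot z_i=\zeta_i,\qquad u_i^2\dot\zeta_i=-z_i,\qquad \dot z_i^2+\dot\zeta_i^2=1,\\
u_i^2z_i=cv_i,\qquad W^*(a,u)+\sigma^2=0.
\end{gathered}\tag{5.2}$$
Finally we require
$$\dot u_2=0\ \text{ where }s>0,\qquad \dot u_1=0\ \text{ where }s<0,\qquad u_1=u_2\ \text{ where }10c+9<0.\tag{5.3}$$

Each requirement of the form "$E=0$ where $\varphi(c,s)>0$" is expressed, with two new unknowns $h$ and $k$, by
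$$h^2-k^2=\varphi^3,\qquad hE=0.$$
These equations imply the requirement. Conversely, if it holds, they are solved by $h=\max(\varphi,0)^{3/2}$ and $k=\max(-\varphi,0)^{3/2}$. These are bounded $C^1$ functions with bounded derivatives.

To prove (ii), note that $(c,s)=(\cos\theta,\sin\theta)$ with $\theta=\tau+\text{const}$. For all large $j$, the equations (5.2) hold on the interval $I_j$ given by $|\theta-2\pi j|<2\pi/3$. Each $u_i$ is constant there. It is not zero, for then $z_i$ and $\zeta_i$ would vanish identically, contrary to $\dot z_i^2+\dot\zeta_i^2=1$.

Put $\nu_i=u_i^{-2}$. Then $z_i$ is a nonzero solution of $\ddot z+\nu_i^2z=0$. By continuity, $u_i^2z_i=cv_i$ holds throughout $I_j$, so $z_i$ vanishes at $\theta=2\pi j\pm\pi/2$. Therefore $\nu_i$ is a positive integer. The last equation of (5.2) gives $W(a,\nu)\le0$, whence $a\in U(\nu_1,\nu_2)$.

Regarding the unknowns as functions of $\theta$, we have from (5.3)
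$$u_2(2\pi j)=u_2(2\pi j+\pi)=u_1(2\pi j+\pi)=u_1(2\pi j+2\pi).$$
Thus the value of $\nu_2$ on $I_j$ is the value of $\nu_1$ on $I_{j+1}$. So $a$ has a chain, and $a\in B$.

To prove (i), take a chain $n_0,n_1,\dots$ for $a$ and put $\theta=\tau$. For each $j\ge0$, choose $\nu\in\mathbb N^N$ beginning with $(n_j,n_{j+1})$ such that $W(a,\nu)\le0$. On the closure of $I_j$ put $\psi=\theta-2\pi j+\pi/2$, so that $c=\sin\psi$, and define
$$u_i=\nu_i^{-1/2},\quad z_i=\frac{\sin\nu_i\psi}{\nu_i},\quad \zeta_i=\frac{\cos\nu_i\psi}{\nu_i},\quad v_i=\frac{\sin\nu_i\psi}{\nu_i^2\sin\psi},\quad \sigma=\sqrt{-W^*(a,u)}.$$
These functions satisfy (5.2). They and their first derivatives are bounded independently of $j$. For $v_i$ this holds because $\sin\nu\psi/\sin\psi$ is a sum of $\nu$ exponentials with frequencies less than $\nu$ in absolute value. For $\sigma$ it holds because $0<u_i\le1$.

The gap between $I_j$ and $I_{j+1}$ contains in its interior a closed interval on which $10c+9\le0$. Before this interval, keep $u_2$ constant and move $u_1$ smoothly to its next value, which is the present value of $u_2$. On this interval keep both constant. After it, keep $u_1$ constant and move $u_2$ to its next value. Join the other functions across the gap by cubic polynomials matching values and first derivatives. All gaps are congruent, so the bounds are uniform. Now (5.3) holds as well, and restriction to $\tau>0$ proves (i).

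**Theorem 5.1.** *The minimum sets of isoperimetric families are exactly the coanalytic sets. With integer coefficients they are exactly the $\Pi^1_1$ sets.*

*More precisely, for each such set $A$ we may take $L=y_0$, a component of $y$, and $\Phi$ a sum of squares, so that the following hold. If $a\in A$, the zero arc is the only absolutely continuous admissible arc. If $a\notin A$, there are admissible $C^1$ arcs of arbitrarily small $C^1$ norm with $G<0$.*

By Lemma 2.1 and (B), it suffices to treat a $\Pi^1_1$ set $A$. Apply Lemma 5.1 to its complement $B$. Put
$$\omega=1-t^2,\qquad \tau=\log\frac2{1+t},\qquad\text{so that}\quad \frac d{d\tau}=-(1+t)\frac d{dt}.$$
Let $y=(y_0,\hat y,y_*)$, where $\hat y$ has as many components as $x$. With $D\ge\max\deg P_l$, form the polynomials
$$\hat P_l=y_0^{2D+1}\,P_l\Big(a,\ \frac{\hat y}{y_0},\ -(1+t)\,\frac{\hat y'y_0-\hat y\,y_0'}{y_0^2}\Big),$$
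$$\Phi=(\omega y_0'+4ty_0)^2+(|\hat y|^4+y_*^2-y_0^2)^2+\sum_l\hat P_l^{\,2}.$$

On an absolutely continuous admissible arc, each square vanishes almost everywhere. The first gives $y_0=\epsilon\omega^2$ with $\epsilon$ constant. If $\epsilon=0$, the second gives $y=0$. If $\epsilon\ne0$, then $x=\hat y/y_0$ solves the system of Lemma 5.1, and $a\in B$.

Conversely, let $a\in B$, and let $x$ be the solution in Lemma 5.1(i). For small $\epsilon$, put
$$y_0=\epsilon\omega^2,\qquad \hat y=\epsilon\omega^2x,\qquad y_*=\epsilon\omega^2\big(1-\epsilon^2\omega^4|x|^4\big)^{1/2}.$$
Since $x$ and $(1+t)\,dx/dt$ are bounded, $y$ and $y'$ are $O(|\epsilon|\omega)$. Thus $y$ is a $C^1$ arc on the closed interval, with norm $O(|\epsilon|)$. It is admissible, and $G<0$ when $\epsilon<0$. This proves the theorem.

**Corollary 5.1.** *There is an isoperimetric family with integer coefficients and one real parameter $a$ for which no condition of the form*
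$$\text{there exists }\mu\in M\text{ with }(a,\mu)\in C\tag{5.4}$$
*is necessary and sufficient for a minimum, where $M$ is a complete separable metric space and $C$ is a Borel set. Moreover, the infimum of $G$ over the admissible arcs with $|y'|\le1$ is not a Borel function of $a$.*

Take $A$ from (A). Condition (5.4) defines an analytic set, which cannot be $A$. The infimum is zero on $A$ and negative elsewhere.

In (5.4), the point $\mu$ may stand for a sequence of multipliers, a field, or a verification function. The set $C$ may be defined by any collection of equations and non-strict inequalities that are continuous in $(a,\mu)$, for instance one for each comparison arc. Countable unions and intersections of such sets are also allowed. Every sufficient condition of this kind misses some minima of the one family above.

**Corollary 5.2.** *Every coanalytic set is the set of $a$ for which the zero arc is a strict relative minimum in some free family.*

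It is enough to use $\Phi$ as the integrand $L$.

## 6. Normal arcs

For minima that need not be strict, Lemma 2.2 confines a free family to $F_\sigma$ sets. We show that there is no further restriction. Equations can now only be penalized, so we must control their approximate solutions.

**Theorem 6.1.** *The minimum sets of free families are exactly the $F_\sigma$ sets. With integer coefficients they are exactly the $\Sigma^0_2$ sets.*

*More precisely, for each such set $A$ there is an integrand $L$, convex and of degree two in $y'$, with the following properties. If $a\in A$, the zero arc is a strong relative minimum among absolutely continuous arcs. If $a\notin A$, it is not even a weak relative minimum.*

By Section 2 and (B), it suffices to treat a $\Sigma^0_2$ set. Write its complement as the intersection of a decreasing effective system $U(j)$, and take $W$ from Lemma 3.2. Choose $d\ge1$ with $2d\ge\deg W$, and put $M=d+1$. We write $\|\cdot\|$ for the $L^2$ norm.

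The function $\omega=1-t^2$ satisfies $-((3-t^2)\omega')'=6\omega$. It is positive in $(-1,1)$, so $6$ is the least Dirichlet eigenvalue of this regular Sturm–Liouville problem, and it is simple. Hence there is a $\kappa>0$ such that, for scalar arcs $u$,
$$\int_{-1}^1\big[(3-t^2)u'^2-6u^2\big]\,dt\ \ge\ \kappa\,\|u-\bar u\,\omega\|^2.\tag{6.1}$$
Here $\bar u\,\omega$ is the orthogonal projection of $u$ on $\omega$, and $|\bar u|\le2\max|u|$. The integral vanishes on multiples of $\omega$.

The unknowns are real functions $x,b,\sigma,c_1,\dots,c_N$ and complex functions $Z_k,P_k,V_k$ for $1\le k\le N$, each counted as two real ones. Consider the polynomial expressions
$$bc_1-\omega x,\qquad x^{2d}W(a,c/x)+\sigma^2,\tag{6.2}$$
$$P_k-(1+4t^2)(\omega Z_k'-\omega'Z_k),\qquad xP_k-8i\,\omega c_kZ_k,\tag{6.3}$$
$$Z_k-x-(1-4t^2)V_k.\tag{6.4}$$
Let $L_0$ be the sum of their squared moduli and of the integrands in (6.1) for $u=x,b,c_1,\dots,c_N$. We take
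$$L=L_0-x^{6M+2}.$$
This has integer coefficients and is convex and of degree two in the derivatives. We shall also use the function
$$\theta=\pi+4\arctan2t,\qquad \theta'=\frac8{1+4t^2},\qquad \theta(-\tfrac12)=0,\quad \theta(\tfrac12)=2\pi.$$

Suppose first that $a\notin A$. For any $j$, choose $\nu\in\mathbb N^N$ with $\nu_1=j$ and $W(a,\nu)\le0$. Put
$$x=\epsilon\omega,\qquad b=\omega/j,\qquad c_k=\nu_kx,\qquad \sigma=x^d\sqrt{-W(a,\nu)},$$
$$Z_k=xe^{i\nu_k\theta},\qquad P_k=8i\nu_k\omega Z_k,\qquad V_k=\frac{Z_k-x}{1-4t^2}.$$
Since $\nu_k$ is an integer, $V_k$ is smooth. All these functions vanish at $\pm1$, and they make (6.2)–(6.4) vanish. Thus $G=-\int x^{6M+2}\,dt<0$ for $\epsilon\ne0$. Taking $j$ large and then $\epsilon$ small makes the $C^1$ norm as small as we please. So there is no weak minimum.

For the converse, consider an absolutely continuous arc with $G<0$ whose components have modulus at most $\delta$. Below, $\delta$ is small, and the constants depend only on $a$ and $W$. We shall find an index $j\ge1/(4\delta)-1$ with $a\in U(j)$. If $a\in A$, this is impossible for small $\delta$, and the theorem will follow.

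Put $E=\int L_0\,dt\ge0$ and $\epsilon=\bar x$, so that $|\epsilon|\le2\delta$. By (6.1),
$$E<\int x^{6M+2}\,dt\le C\delta^2\big(\epsilon^{6M}+\|x-\epsilon\omega\|^2\big)\le C'\delta^2(\epsilon^{6M}+E).$$
For small $\delta$ this gives $E<\epsilon^{6M}$. In particular $\epsilon\ne0$. Put $n_k=\bar c_k/\epsilon$, and note that $|n_k|\le2/|\epsilon|$.

In (6.2)–(6.4), replace $x,b,c_k$ by $\epsilon\omega,\bar b\omega,n_k\epsilon\omega$. The replaced functions occur only in expressions that contain no derivatives of the unknowns, and all unknowns are bounded. So by (6.1), every resulting expression has $L^2$ norm $O(\sqrt E)=O(|\epsilon|^{3M})$. From (6.2) we get
$$\bar b\,n_1=1+O(|\epsilon|^{3M-1}),\qquad W(a,n)\le C|\epsilon|^{3M-2d}.\tag{6.5}$$

We next show that $n_k$ is nearly an integer. On $J=[-\frac12,\frac12]$, where $\omega\ge\frac34$, put $X=Z_k/\omega$. Eliminating $P_k$ from (6.3) shows that
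$$\epsilon\,\omega^3(1+4t^2)\,(X'-in_k\theta'X)$$
has norm $O(|\epsilon|^{3M})$ in $L^2(J)$. We integrate the derivative of $Xe^{-in_k\theta}$ and obtain, uniformly on $J$,
$$X=\alpha e^{in_k\theta}+O(|\epsilon|^{3M-1}),\qquad \alpha=X(-\tfrac12)=O(1).\tag{6.6}$$

Take a subinterval of length $\epsilon^{2M}$ at either end of $J$. By the $L^2$ bound for (6.4), it contains a point at which
$$\omega\,(X-\epsilon)-(1-4t^2)V_k=O(\epsilon^{2M}).$$
At that point $1-4t^2=O(\epsilon^{2M})$, so $X=\epsilon+O(\epsilon^{2M})$. Moreover, $e^{in_k\theta}$ differs there from its value at the end of $J$ by $O(|\epsilon|^{2M-1})$. By (6.6), both $\alpha$ and $\alpha e^{2\pi in_k}$ therefore equal $\epsilon+O(|\epsilon|^{2M-1})$. It follows that
$$e^{2\pi in_k}=1+O(\epsilon^{2M-2})=1+O(\epsilon^{2d}).$$

Hence $n$ lies within $O(\epsilon^{2d})$ of a point $\nu\in\mathbb Z^N$. On the segment from $n$ to $\nu$, the first derivatives of $W(a,\cdot)$ are $O(|\epsilon|^{1-2d})$. Together with (6.5), this gives $W(a,\nu)\le C|\epsilon|<1$. By Lemma 3.2(ii), $\nu_1$ is positive and $a\in U(\nu_1)$. Finally $|\bar b|\le2\delta$, so (6.5) gives $|n_1|\ge1/(4\delta)$. Thus $\nu_1\ge1/(4\delta)-1$, as required.

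For every value of $a$, the zero arc of this integrand is an extremal, satisfies the conditions of Legendre and Weierstrass, and has a nonnegative second variation.

**Corollary 6.1.** *For polynomial integrands with integer coefficients and no parameter, deciding whether the zero arc is a weak relative minimum is $\Sigma^0_2$-complete in the free problem and $\Pi^1_1$-complete in the isoperimetric problem. Both statements remain true with the degree and the number of unknown functions bounded by suitable constants.*

The upper bounds are in Lemma 2.1. A complete $\Sigma^0_2$ or $\Pi^1_1$ subset of $\mathbb N$ belongs to the same class when regarded as a subset of $\mathbb R$. Apply Theorem 6.1 or Theorem 5.1 to it. Substituting an integer for $a$ is then a computable reduction.

In particular, no algorithm recognizes minima in the free problem. With one isoperimetric condition, no algorithm does so even when given an oracle for all true statements of first-order arithmetic.
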